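# Asymptotic Importance-Weighted Stochastic Complexity When the Density Ratio Is Unbounded

Claude

*Autonomous unpublished manuscript*

## Abstract

Under covariate shift, models can be compared by the importance-weighted stochastic complexity (IWSC). We ask what this criterion measures when the importance weight $W$ is unbounded, and we answer for analytic singular models with no condition on the tail of $W$. Each direction in which a model approaches its optimal density has its own learning coefficient, and IWSC is a minimum, over these directions, of complexity minus fitted noise. Model selection by IWSC is consistent if and only if the test average of $\min(W,n)$ is $o(\log n)$. At this threshold the coefficient of $\log n$ can become random, and the posterior can jump between singularities. Above it, IWSC is asymptotically $-n$ times the Bayesian generalization error, so that it prefers the model that predicts worst. An explicit tempering restores consistency for every weight function.

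## 1. Introduction

Training inputs often follow a density $q_0$ that differs from the density $q_1$ of the test inputs. The usual remedy for this *covariate shift* is to multiply each log-likelihood term by $W=q_1/q_0$ (Shimodaira, 2000). Yamazaki et al. (2007) studied covariate shift in Bayesian estimation with singular models, such as multi-layer perceptrons. They bounded the generalization error under the condition $M=\sup W<\infty$, and they proposed IWSC, the stochastic complexity of the weighted likelihood, for choosing models and hyper-parameters. They also suggested combining IWSC with the weighted posterior.

The condition $M<\infty$ is easily violated. It fails when a Gaussian test density is wider than a Gaussian training density, and when the training density falls to zero where test inputs still occur. Since $W$ has mean one, the law of large numbers survives, and IWSC still rejects models with a larger bias. Models with the same bias, however, are separated by lower order terms. These terms do not seem to have been determined for heavy-tailed weights.

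In this paper we determine them. Our main result is an expansion of IWSC that holds for every weight function. The learning coefficient alone does not suffice to state it, and we introduce a finer invariant, the *directional learning coefficient*. We then find the generalization error of the weighted posterior and the exact condition for consistent model selection.

For a three-layer perceptron with $H$ redundant hidden units, we identify the most singular directions explicitly. In a simple shift, the leading constant of the error jumps from order $H$ to at least order $H^2$ at the threshold.

The results also apply without any shift. There they locate the transition from Bayesian to maximum likelihood behavior in singular models at inverse temperature of order $\log n$.

## 2. Bayesian estimation with importance weights

This section fixes the setting and recalls the unweighted asymptotic form.

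### 2.1. Weighted inference

Let $P_i=r(y|x)q_i(x)$ for $i=0,1$, with expectation $E_i$. We require only that $q_1$ vanish wherever $q_0$ does, so that $E_0W=1$. The samples $Z_i=(X_i,Y_i)$ are drawn independently from $P_0$, and $W_i=W(X_i)$.

Let $p(y|x,w)$ be a learning machine with parameter $w\in\Omega\subset\mathbb R^d$ and prior $\varphi$. Let $p_*$ be a density of the model that minimizes the test bias $E_1\log(r/p)$, which we take to be finite. The model is *realizable* if $p_*=r$ almost surely under $P_1$. Put

$$f(z,w)=\log\frac{p_*(y|x)}{p(y|x,w)},\qquad K(w)=E_1f(Z,w)\ge0 .$$

For an inverse temperature $\beta>0$, which may depend on $n$, define

$$F_n(\beta)=-\log\int\exp\Big(-\beta\sum_{i=1}^nW_if(Z_i,w)\Big)\varphi(w)\,dw,\qquad F_n=F_n(1). \tag{1}$$

IWSC equals $F_n-\sum_iW_i\log p_*(Y_i|X_i)$. Models that share $p_*$ are therefore ranked by $F_n$.

The weighted posterior is proportional to the integrand of Eq.(1), and $\langle\cdot\rangle$ denotes its average. The generalization error of the predictive distribution, with the bias removed, is the random variable

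$$G_n=E_1\log\frac{p_*(Y|X)}{\langle p(Y|X,w)\rangle}.$$

### 2.2. Assumptions and the standard expansion

We work under the following conditions.

**(A1)** $\Omega$ is compact and convex, has nonempty interior, and is defined by finitely many analytic inequalities. The prior lies between two positive constants.

**(A2)** Each $f(z,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\Omega$, on which $|f(z,w)|\le B(z)$. Moreover $\sup_xE[e^{3B(x,Y)}\mid x]<\infty$.

**(A3)** $K\not\equiv0$, and $E_1f(Z,w)^2\le CK(w)$ on $\Omega$.

Condition (A3) is the relatively finite variance of Watanabe (2018). Neither regularity nor realizability is assumed. For example, (A2) and (A3) hold for realizable Gaussian regression by a tanh network with bounded inputs.

Let $-\lambda$ be the largest pole of $\int K(w)^z\varphi(w)dw$, and let $m$ be its order. Note that these are defined by the *test* distribution. When $W\equiv1$, it is known that (Watanabe, 2001; 2009; 2018)

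$$F_n=\lambda\log n-(m-1)\log\log n+O_P(1). \tag{2}$$

## 3. Analysis for unbounded weights

We now find what replaces Eq.(2) for a general weight function.

### 3.1. Notations

In place of $\sup W$ we use the truncated test average of $W$ and a scale derived from it:

$$M(t)=E_1\min(W,t),\qquad \kappa_n=\min\{\kappa\ge1:\ M(\sqrt{n\kappa})\le\kappa\}.$$

Since $M(t)\le t$ and $M(t)=o(t)$, we have

$$M(\sqrt n)\le\kappa_n\le\max\{1,M(n)\},\qquad \kappa_n=o(n). \tag{3}$$

We call $N=n/\kappa_n$ the effective sample size and $\theta=\beta\kappa_n$ the effective inverse temperature. An empirical counterpart of $\kappa_n$ is $\hat\kappa_n=\max\{1,n^{-1}\sum_iW_i^2\}$.

For $K(w)>0$, put $v_w=-f(\cdot,w)/\sqrt{K(w)}$. A *direction* is a limit in $L^2(P_1)$ of $v_w$ along a sequence with $K(w)\to0$. Let $\mathcal V$ be the set of directions. Each $v\in\mathcal V$ satisfies $E_1v=0$.

We order pairs $(\lambda,m)$ by increasing $\lambda$ and then by decreasing $m$. The symbol $\asymp$ means equality up to positive constant factors, and $a\ll b$ means $a/b\to0$.

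**Lemma 1** *For each $v\in\mathcal V$ there are a rational $\lambda(v)>0$ and an integer $m(v)\ge1$ such that, for every sufficiently small $\epsilon>0$,*

$$\varphi\{w:\ 0<K(w)<y,\ \|v_w-v\|<\epsilon\}\asymp y^{\lambda(v)}(\log 1/y)^{m(v)-1}\qquad(y\to0).$$

*These pairs take finitely many values $(\lambda_1,m_1)<\dots<(\lambda_J,m_J)$, and $(\lambda_1,m_1)=(\lambda,m)$. The sets $\mathcal V_j=\{v:(\lambda(v),m(v))\le(\lambda_j,m_j)\}$ are compact.*

Appendix A contains the proof. We call $\lambda(v)$ the directional learning coefficient, and we write $j^*$ for the last index with $\lambda_j=\lambda$.

**Example 1** *Let $q_1$ be uniform on $[0,1]$, let $Y$ be standard normal noise, and fit $a\tanh(bx)$ with $|a|,|b|\le1$. Then $K\asymp a^2b^2$, and the directions have the form $\sqrt2\,y\,e(x)$ with $\|e\|=1$. The functions $e\propto\pm\tanh(bx)$ with $b\ne0$ have the pair $(1/2,1)$. Their limits $e=\pm\sqrt3x$ have the pair $(1/2,2)$.*

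### 3.2. Asymptotic expansion of IWSC

With $x_+=\max(x,0)$, define

$$\xi_n(v)=\frac1{\sqrt n}\sum_{i=1}^nW_iv(Z_i),\qquad Q_{n,j}=\frac14\max_{v\in\mathcal V_j}\xi_n(v)_+^2,$$

$$\Psi_{n,j}=\lambda_j\log N-(m_j-1)\log\log N-\beta Q_{n,j}.$$

Here $Q_{n,j}$ is the amount of noise that the directions in $\mathcal V_j$ can fit. It is nondecreasing in $j$, while the complexity charged for it increases with $j$.

**Theorem 1** *Assume (A1)–(A3) and $\theta\ge1$. For every weight function, $Q_{n,J}=O_P(\kappa_n)$ and*

$$F_n(\beta)=\min_{1\le j\le J}\Psi_{n,j}+O_P(\log2\theta)+o_P(\theta). \tag{4}$$

*For a realizable model, the same holds with $\hat\kappa_n$ in place of $\kappa_n$ throughout, and $\beta$ may depend on the sample.*

Appendix B contains the proof. When $\beta=1$ we may replace $N$ by $n$ in $\Psi_{n,j}$, because the change is $O(\log\kappa_n)$.

### 3.3. Asymptotic generalization error

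The fitted noise that lowers IWSC reappears, with the opposite sign, as generalization error.

**Theorem 2** *Assume (A1)–(A3), and let $\beta\ge1$ be nonrandom. Then $nG_n=O_P(\kappa_n)$. Suppose in addition that $\theta\to\infty$. For $\epsilon>0$, let $\mathcal J_\epsilon=\{j:\Psi_{n,j}\le\min_l\Psi_{n,l}+\epsilon\theta\}$. With probability tending to one,*

$$\min_{j\in\mathcal J_\epsilon}Q_{n,j}-\epsilon\kappa_n\ \le\ nG_n\ \le\ \max_{j\in\mathcal J_\epsilon}Q_{n,j}+\epsilon\kappa_n .$$

*In particular, $nG_n=Q_{n,j}+o_P(\kappa_n)$, where*

$$j=\begin{cases}1&\text{if }\theta\ll\log\log N,\\ j^*&\text{if }\log\log N\ll\theta\ll\log N,\\ J&\text{if }\log N\ll\theta.\end{cases}$$

Appendix C contains the proof. We do not assume that $\xi_n$ has a limit law or a unique maximizer. Part of the proof is to show that the posterior nevertheless settles on one function, so that Bayesian averaging gains nothing at this order.

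### 3.4. Discussion of the theorems

Table 1 collects the consequences for $\beta=1$, using Eq.(3).

*Table 1.* IWSC and the generalization error. Below the first row, entries hold up to $o_P(\kappa_n)$.

| Growth of $M(n)$ | $F_n$ | $nG_n$ |
|---|---|---|
| bounded | Eq.(2) | $O_P(1)$ |
| $1\ll M(n)\ll\log\log n$ | $\lambda\log n-(m-1)\log\log n-Q_{n,1}$ | $Q_{n,1}$ |
| $\log\log n\ll M(n)\ll\log n$ | $\lambda\log n-Q_{n,j^*}$ | $Q_{n,j^*}$ |
| $M(n)\asymp\log n$ | $\min_j(\lambda_j\log n-Q_{n,j})$ | $Q_{n,j}$ at the minimizer, barring near ties |
| $M(n)\gg\log n$ | $-Q_{n,J}$ | $Q_{n,J}$ |

#### 3.4.1. Sharp thresholds

Let $R_n=F_n-\lambda\log n+(m-1)\log\log n$ be the remainder in the standard expansion. We say that a realizable model *feels the large weights* if, for some $v\in\mathcal V_1$ and $c>0$, we have $E[v(x,Y)^2\mid x]\ge c$ whenever $W(x)\ge1/c$.

**Theorem 3** *Under (A1)–(A3),*

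$$\begin{aligned}M(n)=o(\log n)&\ \Longrightarrow\ R_n=o_P(\log n),\\ M(n)=o(\log\log n)&\ \Longrightarrow\ R_n=o_P(\log\log n),\\ E_0W^2<\infty&\ \Longrightarrow\ R_n=O_P(1).\end{aligned}$$

*All three converses hold for every realizable model that feels the large weights.*

For model selection, consider finite lists of models satisfying (A1)–(A3) in which the models of least bias share $p_*$. We also admit a model consisting of one density, with $F_n=0$ and $(\lambda,m)=(0,1)$. A criterion is *consistent* for $(q_0,q_1)$ if, for every $r$ and every such list, it selects with probability tending to one a model that has the least bias and, among those, the least $\lambda$.

**Corollary 1** *IWSC is consistent for $(q_0,q_1)$ if and only if $M(n)=o(\log n)$.*

Appendix D proves both statements.

**Example 2** *Let $q_i=N(\mu_i,\sigma_i^2)$. A bounded weight requires $\sigma_1\le\sigma_0$, whereas $M(n)$ is bounded for all $\sigma_1^2<2\sigma_0^2$. For $\sigma_1^2>2\sigma_0^2$ it grows like a power of $n$, and IWSC is inconsistent.*

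*At $\sigma_1^2=2\sigma_0^2$ we have $q_1^2/q_0\propto e^{(\mu_1-\mu_0)x/\sigma_0^2}$, and $\{W\le n\}$ is an interval with fixed center and length of order $\sqrt{\log n}$. If the means are equal, then $M(n)\asymp\sqrt{\log n}$, so IWSC is consistent although $W$ has infinite variance. If the means differ, then $M(n)\gg\log n$ and IWSC is inconsistent.*

#### 3.4.2. Selection of the worst model

The last row of Table 1 describes how the criterion fails.

**Corollary 2** *If $M(n)\gg\log n$, then*

$$F_n=-nG_n+o_P(\kappa_n).$$

*Among finitely many models sharing $p_*$, the one selected by IWSC thus has the largest generalization error, up to $o_P(\kappa_n/n)$.*

### 3.5. Three-layer perceptrons

Let $q_1$ be uniform on $[0,1]$, and let $Y$ be standard normal and independent of $X$. We fit the Gaussian regression model with unit variance and mean

$$g(x,w)=\sum_{i=1}^Ha_i\tanh(b_ix),\qquad w\in[-1,1]^{2H}.$$

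As in Example 1, we identify the direction $\sqrt2\,y\,e(x)$ with the unit vector $e\in L^2[0,1]$. Put $s=\lfloor\sqrt H\rfloor$ and $\Pi_l=\mathrm{span}\{x,x^3,\dots,x^{2l-1}\}$. Aoyagi and Watanabe (2005) found that $\lambda=(H+s^2+s)/(4s+2)$. We determine which directions attain this value.

**Proposition 1** *Let $H\ge4$. Then $\lambda(e)=\lambda$ if and only if $e$ is a unit vector of $\Pi_{s+1}$. The set $\mathcal V$ contains every unit vector of $\Pi_H$.*

Suppose now that $W$ is bounded on each interval $[0,1-\epsilon]$ and that $E_0W^2=\infty$. Put $\zeta_n=n^{-1/2}\sum_iW_iY_i$ and $\ell_j=\max_{e\in\mathcal V_j}e(1)^2$.

**Proposition 2** *For every $H\ge1$ we have $Q_{n,j}=\frac12\ell_j\zeta_n^2+o_P(\kappa_n)$, and $\ell_J$ is strictly increasing in $H$. For $H\ge4$,*

$$\ell_{j^*}=(s+1)(2s+3),\qquad \ell_J\ge H(2H+1).$$

Appendix E proves both propositions. To apply them, take $H\ge4$ and $q_0(x)=(\alpha+1)(1-x)^\alpha$ with $\alpha\ge0$. Note that $\zeta_n^2=U\,n^{-1}\sum_iW_i^2$, where $U\sim\chi_1^2$ is independent of the inputs.

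For $\alpha<1$, the weights have finite variance and Eq.(2) holds.

The triangular density $\alpha=1$ is exactly critical. Here $P_0(W^2>t)=1/(4t)$ for large $t$, so $\sum_iW_i^2/(n\log n)\to1/4$ in probability. Theorems 1 and 2 give the limits in law

$$\frac{F_n}{\log n}\to\min_j\Big(\lambda_j-\frac{\ell_jU}{8}\Big),\qquad \frac{nG_n}{\log n}\to\frac{\ell_{\hat\jmath}\,U}{8},$$

where $\hat\jmath$ attains the minimum. For small $U$ we have $\ell_{\hat\jmath}=(s+1)(2s+3)$, which is of order $H$. For large $U$ we have $\ell_{\hat\jmath}\ge H(2H+1)$. Both phases keep positive probability as $n\to\infty$.

For $\alpha>1$ we have $\kappa_n\asymp n^{(\alpha-1)/(\alpha+1)}$. The largest weight alone keeps $\zeta_n^2/\kappa_n$ away from zero in probability. Hence, from any finite list of such networks, IWSC selects the largest with probability tending to one, and that network has the largest error.

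Finally, consider the same network with no shift and a cold posterior. If $\log\log n\ll\beta\ll\log n$, Theorem 2 and Proposition 1 give

$$2nG_n\to\chi^2_{\lfloor\sqrt H\rfloor+1}\quad\text{in law}.$$

The network then predicts like a regular model with $\lfloor\sqrt H\rfloor+1$ parameters. If $\beta\gg\log n$, then $2nG_n$ is bounded below by a variable that converges in law to $\chi^2_H$.

## 4. Tempered importance-weighted stochastic complexity

Theorem 1 attributes the failure of IWSC to its effective inverse temperature, which is $\kappa_n$. This suggests a correction.

### 4.1. Definition and consistency

Define the tempered criterion

$$\overline F{}^{\,T}=-\log\int\exp\Big(\frac1{\kappa_n}\sum_{i=1}^nW_i\log p(Y_i|X_i,w)\Big)\varphi(w)\,dw .$$

The temperature depends only on $n$ and the law of $W$, so it is common to all candidates.

**Corollary 3** *For every weight function,*

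$$F_n(1/\kappa_n)=\lambda\log N-(m-1)\log\log N+O_P(1).$$

*The tempered criterion is consistent for every $(q_0,q_1)$, and it breaks ties in $\lambda$ in favor of the larger $m$. If some candidate is realizable, $\hat\kappa_n$ may be used for selection instead of $\kappa_n$.*

The proof is in Appendix D. Up to a factor tending to one, $n/\hat\kappa_n$ is the effective sample size $(\sum W_i)^2/\sum W_i^2$ of Kish (1965).

### 4.2. Related works

The closest analysis of weighted posteriors in singular models is that of Iba and Yano (2023). They derive an asymptotically unbiased estimator of the generalization error, for weights bounded above and away from zero.

For criteria with dimension-based penalties, Lumley and Scott (2015) adjust BIC for survey weights through an effective sample size. This is a precedent for Section 4.1. Chen and Shpitser (2026) prove consistency of a reweighted BIC, and Cao et al. (2025) study importance-weighted criteria in high-dimensional linear regression. Cortes et al. (2010) give learning bounds for unbounded weights with a finite second moment. Corollary 1 allows singular models and infinite variance, and its condition is also necessary.

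Our use of resolution of singularities follows Watanabe (2009). He showed that, at a fixed temperature, only the most singular part of the resolution contributes to Bayesian estimation, whereas all of it contributes to maximum likelihood estimation. Theorems 1 and 2 connect these two regimes.

Up to normalization, $\mathcal V$ is the set of generalized scores used for likelihood ratios under loss of identifiability (Dacunha-Castelle & Gassiat, 1997; Liu & Shao, 2003). To our knowledge, its filtration by learning coefficients has not been studied. It differs from the familiar local learning coefficient, which is attached to a parameter point: all directions in $\Pi_H$ arise near $b=0$, yet their coefficients differ.

The scale $\sqrt{n\kappa_n}$ is essentially the function used by Klass (1980) to approximate the mean absolute value of a sum. The exchange argument in Appendix C is a discrete relative of the integration by parts behind the equations of states (Watanabe, 2010).

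## 5. Conclusions

We have determined the asymptotic form of IWSC, and the error of the weighted posterior, for singular models under arbitrary importance weights. The decisive quantity is $E_1\min(W,n)$. When it is of smaller order than $\log n$, IWSC measures the learning coefficient of the test distribution. When it is of larger order, IWSC rewards generalization error. Tempering restores the standard expansion, with the effective sample size in place of $n$.

Our results hold in probability, for known weights and a fixed prior. Condition (A2) excludes regression functions that are unbounded in $x$. Estimated weights, and the full list of directional learning coefficients of a perceptron, remain to be studied.

## A. Proof of Lemma 1 and a representation of the likelihood

Below, $c$ and $C$ are positive constants whose values may change.

**Charts.** We use Hironaka's theorem in its standard form for singular learning theory (Watanabe, 2009, Chapters 2 and 6). There are finitely many analytic maps $\gamma:[0,\rho]^d\to\Omega$, with $\rho\le1$, whose images cover $\{K\le\epsilon_0\}$ for some $\epsilon_0>0$. Each is injective off a null set and satisfies

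$$K(\gamma(u))=u^{2k},\qquad|\det\gamma'(u)|\asymp u^h,$$

for multi-indices $k\ne0$ and $h$. Taking the cubes small, we may assume that $\gamma$ maps the closed polydisc of radius $2\rho$ holomorphically into the neighborhood of (A2). The prior integral of a nonnegative function over the union of the images is comparable to the sum of its chart integrals against $u^hdu$.

By (A3), the $L^2(P_1)$-valued power series $f(\cdot,\gamma(u))$ has norm at most $Cu^k$ on the cube. Hence the coefficient of every monomial not divisible by $u^k$ vanishes. Off one $P_1$-null set, Cauchy's estimates give

$$-f(z,\gamma(u))=u^k\psi(z,u),\quad \psi(z,u)=\sum_\iota\psi_\iota(z)u^\iota,\quad|\psi_\iota(z)|\le CB(z)(2\rho)^{-|\iota|}. \tag{5}$$

Samples in the null set have weight zero almost surely. Eq.(5) implies $E_1\psi(Z,u)=-u^k$, and also $|f|\le CB\sqrt K$ on all of $\Omega$.

**Volumes.** For a nonempty $S\subset\{j:k_j>0\}$, let $\lambda_S=\min_{j\in S}(h_j+1)/(2k_j)$, and let $m_S$ count the indices attaining this minimum. Put $\omega_S(y)=y^{\lambda_S}(\log(e/y))^{m_S-1}$.

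Consider $y=\prod_{j\in S}u_j^{2k_j}$ under the measure $\prod_{j\in S}u_j^{h_j}du_j$ on $[0,1]^S$. After normalization, $-\log y$ is a sum of independent exponential variables with rates $(h_j+1)/(2k_j)$. Therefore

$$\text{mass of }\{y\le y_0\}\asymp\omega_S(y_0)\ \ (y_0\le1),\qquad\text{density of }y\asymp\omega_S(y)/y\ \ (y\le\tfrac12). \tag{6}$$

In particular, $\{y\le Ly_0\}$ has mass at most $CL^{\lambda_S}\omega_S(y_0)$ for all $L\ge1$.

**Proof of Lemma 1.** Let $\mathcal E$ be the disjoint union of the sets $\{u^k=0\}$ over the charts. Give $u\in\mathcal E$ the pair $(\lambda_S,m_S)$, where $S=\{j:k_j>0,\ u_j=0\}$. Enlarging $S$ cannot increase the pair, so the sublevel sets of the pair are compact.

The map $\pi(u)=\psi(\cdot,u)$ is Lipschitz into $L^2(P_1)$, and it equals $v_{\gamma(u)}$ off $\mathcal E$. Thus $\mathcal V=\pi(\mathcal E)$. Define $(\lambda(v),m(v))$ as the least pair on the compact fiber $\mathcal E\cap\pi^{-1}(v)$.

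By Eq.(6), in any sufficiently small neighborhood of a point of $\mathcal E$, the set $\{u^{2k}<y\}$ has mass $\asymp\omega_S(y)$. A neighborhood of a best point of the fiber gives the lower bound of the lemma. For the upper bound, cover the fiber by finitely many such neighborhoods. By compactness, they contain $\{u^{2k}<y,\ \|\pi(u)-v\|<\epsilon\}$ when $y$ and $\epsilon$ are small.

Each $\mathcal V_j$ is the image of a compact sublevel set. The least pair over all charts is $(\lambda,m)$, by the usual formula for the largest pole. ∎

Note that if $\pi(u)=\pi(u')$, then $\psi(z,u)=\psi(z,u')$ off a null set that can be chosen independently of the pair. To see this, take a countable dense set of such pairs and use continuity. Thus $\xi_n$ is almost surely a well-defined continuous function on $\mathcal V$.

**Lemma 2** *In each chart, with $t=\sqrt N\,u^k$,*

$$\beta\sum_iW_if(Z_i,\gamma(u))=\theta\big\{t^2(1+\varepsilon_n(u))-t\,\eta_n(u)\big\}. \tag{7}$$

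*Here $\sup|\varepsilon_n|=o_P(1)$ and $\sup(|\eta_n|+|\nabla\eta_n|)=O_P(1)$, and $\eta_n=\xi_n\circ\pi/\sqrt{\kappa_n}$ on $\mathcal E$. For a realizable model, the same holds with $\hat\kappa_n$ in place of $\kappa_n$, and $\hat\kappa_n=o_P(n)$.*

*Proof.* Put $\tau=\sqrt{n\kappa_n}$. Eq.(7) holds with $\varepsilon_n=0$ and $\eta_n=\tau^{-1}\sum_i\{W_i\psi(Z_i,u)-E_1\psi\}$.

Let $|b(z)|\le B(z)$. Splitting at $W=\tau$ and using $M(\tau)\le\kappa_n$, we get

$$E\Big|\sum_i\{W_ib(Z_i)-E_1b\}\Big|\le\sqrt{nE_0[W^2B^2;W\le\tau]}+2nE_0[WB;W>\tau]\le C\sqrt{nM(\tau)}+\frac{CnM(\tau)}\tau\le C\tau. \tag{8}$$

Apply this to each coefficient in Eq.(5), and sum the series and its derivatives. This gives $E\sup(|\eta_n|+|\nabla\eta_n|)\le C$.

In the realizable case, $E[f\mid x]$ is a Kullback divergence and hence nonnegative. Its $L^1(q_1)$ norm is therefore $u^{2k}$. The division argument above gives $E[f\mid x]=u^{2k}b(x,u)$, where $b$ and $\nabla_ub$ are bounded and $E_1b=1$. Eq.(7) now holds with

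$$\varepsilon_n=\frac1n\sum_iW_ib(X_i,u)-1,\qquad\eta_n=\frac1{\sqrt{n\hat\kappa_n}}\sum_iW_i\{\psi(Z_i,u)-E[\psi\mid X_i]\}.$$

The uniform law of large numbers controls $\varepsilon_n$. Given the inputs, the coefficient of $u^\iota$ in $\eta_n$ is centered with standard deviation at most $C(2\rho)^{-|\iota|}$, which controls $\eta_n$. On $\mathcal E$ we have $E[\psi\mid x]=-u^kb=0$. Finally, $E_0W<\infty$ gives $\max_iW_i=o_P(n)$, and so $\hat\kappa_n=o_P(n)$. ∎

## B. Proof of Theorem 1

Lemma 2 gives $Q_{n,J}=O_P(\kappa_n)$. Fix $A\ge1$, and work on the event where

- $|\eta_n|\le A$, $|\nabla\eta_n|\le A$ and $\bar\varepsilon=\sup|\varepsilon_n|\le1/4$ in every chart;
- $\sum_iW_if\ge nK/2$ outside the chart images;
- $N$ exceeds a large constant depending on $A$.

By Lemma 2 and the uniform law of large numbers, the probability of this event is close to one when $A$, and then $n$, are large. The rest of the argument is deterministic, so it covers both choices of scale. Constants may depend on $A$.

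Put $c_0=1/(4\max|k|)$, where the maximum is over the charts, and put $\delta=\max(\theta^{-1},N^{-c_0})$. Then $\sqrt N\delta^{|k|}\ge N^{1/4}$. We write $\mathcal R$ for any quantity of the form

$$\mathcal R=C(\log2\theta+\theta N^{-c_0}+\theta\bar\varepsilon).$$

It absorbs constant multiples of $\theta\delta$ and of $\log(1/\delta)$.

For $\bar u\in\mathcal E$ with index set $S$, and for $t\ge0$, define

$$\Lambda_S=\lambda_S\log N-(m_S-1)\log\log N,\qquad I(\bar u,t)=\Lambda_S+\theta\{t^2-t\eta_n(\bar u)\}.$$

We have $\omega_S(1/N)\asymp e^{-\Lambda_S}$, and for large $N$ the value $\Lambda_S$ increases with the pair. The minimum of $I$ over $t$ is attained at $\eta_n(\bar u)_+/2$. Hence $I_*:=\min I=\min_j\Psi_{n,j}$.

**Tail.** Write $t=\sqrt{NK}$ on all of $\Omega$. For $t>4A$, the exponent satisfies $\beta\sum_iW_if\ge\theta t^2/2\ge4A^2\theta+t^2/4$. By Eq.(6), $\int(1+t^2)e^{-t^2/4}\varphi\,dw\le CN^{-\lambda}(\log N)^{m-1}\le Ce^{-I_*}$. Consequently,

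$$\int_{t>4A}(1+t^2)\,e^{-\beta\sum_iW_if}\varphi\,dw\le Ce^{-I_*-4A^2\theta}. \tag{9}$$

**Upper bound.** For a chart point with $t\le4A$, let $S=\{j:k_j>0,\ u_j\le\delta\}$. This set is nonempty, since otherwise $t\ge N^{1/4}$. Let $\bar u$ be $u$ with the coordinates in $S$ set to zero.

By Eq.(7), the integrand of Eq.(1) is at most $\exp\{-I(\bar u,t)+\Lambda_S+\mathcal R\}$. The points with a given $S$ satisfy $\prod_{j\in S}u_j^{2k_j}\le16A^2\delta^{-2|k|}/N$. By Eq.(6), their mass is at most $e^{-\Lambda_S+\mathcal R}$. Summing over $S$ and over the charts gives, for every $x\ge0$,

$$\int_{t\le4A,\ I(\bar u,t)\ge I_*+x}e^{-\beta\sum_iW_if}\varphi\,dw\le e^{-I_*-x+\mathcal R}. \tag{10}$$

Here a parameter belongs to the domain if any of its chart preimages does.

**Lower bound.** Let $(\bar u,t_0)$ minimize $I$, and let $S$ be the index set of $\bar u$. Then $t_0\le A/2$.

For $j\notin S$, restrict $u_j$ to an interval of length $\rho\delta/2$ that lies in $[\rho\delta/2,\rho]$ and within $\rho\delta$ of $\bar u_j$. For $j\in S$, write $u_j=\rho\delta u_j'$ with $u_j'\in[0,1]$. When the former coordinates are fixed,

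$$t^2=N'y,\qquad y=\prod_{j\in S}(u'_j)^{2k_j},\qquad c\sqrt N\le N'\le N.$$

Restrict further to $t_0+\delta\le t\le t_0+2\delta$. This means $y\in[y_1,y_2]$, where $\delta^2/N\le y_1<y_2\le1/2$ and $y_2/y_1\ge1+c\delta$. By Eq.(6), the restricted region has mass at least $c\delta^C\omega_S(1/N)$. On it, Eq.(7) differs from $\theta\{t_0^2-t_0\eta_n(\bar u)\}$ by at most $\mathcal R$. Thus

$$e^{-F_n(\beta)}\ge e^{-I_*-\mathcal R}. \tag{11}$$

Eqs.(9)–(11), with $x=0$, give $|F_n(\beta)-I_*|\le\mathcal R$. This is Eq.(4). ∎

## C. Proof of Theorem 2

We keep the notation and the event of Appendix B, now with $\varepsilon_n=0$. Let $w,w'$ be independent draws from the posterior, and put $\Delta=\sqrt N\{f(\cdot,w)-f(\cdot,w')\}$.

We have $\langle K\rangle-G_n=E_1\log\langle e^{-(f-\langle f\rangle)}\rangle$. Jensen's inequality and the bound $e^{-x}-1+x\le x^2e^{|x|}/2$ give

$$0\le N(\langle K\rangle-G_n)\le\tfrac14\big\langle E_1[e^{2B}\Delta^2]\big\rangle\le C\langle t^2\rangle. \tag{12}$$

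Eqs.(9) and (11) show that $N\langle K\rangle=\langle t^2\rangle$ is bounded. This proves $nG_n=O_P(\kappa_n)$.

From now on $\theta\to\infty$. Then $\mathcal R=o(\theta)$, and

$$\langle(1+t^2)1\{t>4A\}\rangle\to0. \tag{13}$$

**Step 1: the average of $K$.** Fix $\epsilon'>0$. By Eqs.(10) and (11), the posterior concentrates where $I(\bar u,t)\le I_*+\epsilon'\theta$. At such a point, let $(\lambda_j,m_j)$ be the pair of the direction $\pi(\bar u)$, and put $\eta_+=\eta_n(\bar u)_+$. Then

$$I(\bar u,t)-I_*\ge(\Psi_{n,j}-I_*)+\theta\Big(\frac{Q_{n,j}}{\kappa_n}-\frac{\eta_+^2}4\Big)+\theta\Big(t-\frac{\eta_+}2\Big)^2 .$$

All three terms are nonnegative. Hence $j\in\mathcal J_{\epsilon'}$ and $|t^2-Q_{n,j}/\kappa_n|\le\epsilon'+C\sqrt{\epsilon'}$. Together with Eq.(13), this proves the two-sided bound of the theorem with $n\langle K\rangle=\kappa_n\langle t^2\rangle$ in place of $nG_n$.

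**Step 2: the posterior settles on one function.** It remains to show that $\langle E_1[e^{2B}\Delta^2]\rangle\to0$ in probability. By Eq.(13), we may condition the posterior on the nonrandom set $\{t\le4A\}$. In this step $\langle\cdot\rangle$ and $\mathrm{Var}$ refer to the conditioned posterior, and expectations are over all samples.

On this set $|\Delta|\le CB$. By (A2), it therefore suffices to show that $\langle1\{\|\Delta\|>\epsilon\}\rangle\to0$ in probability for each $\epsilon>0$.

Take an independent copy $Z_1',\dots,Z_n'$ of the sample, and fix $L$. Let $\mathcal G_i$ be the event that $W$ and $B$ are at most $L$ at both $Z_i$ and $Z_i'$. Put

$$D_i(w)=1_{\mathcal G_i}\sqrt N\,\{W_i'f(Z_i',w)-W_if(Z_i,w)\}.$$

These random functions are independent, centered and bounded by $C$. Expanding them by Eq.(5) gives $E\sup_w|\sum_iD_i|\le C\sqrt n$.

On $\mathcal G_i$, exchanging $Z_i$ with $Z_i'$ changes the sign of $D_i$ and tilts the posterior by $e^{-\beta D_i/\sqrt N}$. Let a subscript $x$ denote the tilt by $e^{-xD_i}$. The exchange preserves the joint law, so

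$$2E\langle D_i\rangle=E\big[\langle D_i\rangle_0-\langle D_i\rangle_{\beta/\sqrt N}\big]=E\int_0^{\beta/\sqrt N}\mathrm{Var}_x(D_i)\,dx\ge c\min\Big(1,\frac\beta{\sqrt N}\Big)E\,\mathrm{Var}(D_i).$$

The last inequality holds because a tilt with $x\le1$ has density bounded below. Summing over $i$ yields

$$E\,\frac1n\sum_i\mathrm{Var}(D_i)\le C\max\Big(\frac1{\sqrt n},\frac1{\beta\sqrt{\kappa_n}}\Big)\to0, \tag{14}$$

since $\beta\sqrt{\kappa_n}\ge\sqrt\theta$.

Define $T_L(\Delta)=E[1_{\mathcal G_1}\{W_1'\Delta(Z_1')-W_1\Delta(Z_1)\}^2]$ for a fixed function $\Delta$. This is continuous on $L^2(P_1)$ and nondecreasing in $L$. The functions $\{D_i(w)-D_i(w')\}^2$ form a bounded Lipschitz family in the compact parameter $(t,u,t',u')$, and this family does not depend on $n$. The uniform law of large numbers and Eq.(14) give $\langle T_L(\Delta)\rangle\to0$ in probability.

Uniformly over $w$ and $w'$, the function $\Delta$ is within $o(1)$ of the compact set

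$$\mathcal D=\{t'v'-tv:\ v,v'\in\mathcal V,\ 0\le t,t'\le4A\}.$$

Suppose that $\Delta_0\in\mathcal D$ has $T_L(\Delta_0)=0$ for all $L$. Then $W\Delta_0$ is almost surely constant under $P_0$. The constant is $E_1\Delta_0=0$, so $\Delta_0=0$ in $L^2(P_1)$.

By compactness, some $T_L$ is therefore bounded away from zero on $\{\Delta_0\in\mathcal D:\|\Delta_0\|\ge\epsilon/2\}$. Hence $\langle1\{\|\Delta\|>\epsilon\}\rangle\to0$ in probability. Eq.(12) now gives $nG_n=n\langle K\rangle+o_P(\kappa_n)$.

**The three regimes.** Recall that $\beta Q_{n,J}=O_P(\theta)$. The following statements hold with probability tending to one.

- If $\theta\ll\log\log N$, then $\mathcal J_\epsilon=\{1\}$.
- If $\log\log N\ll\theta\ll\log N$, every $j\in\mathcal J_\epsilon$ has $j\le j^*$ and $Q_{n,j}\ge Q_{n,j^*}-2\epsilon\kappa_n$.
- If $\log N\ll\theta$, every $j\in\mathcal J_\epsilon$ has $Q_{n,j}\ge Q_{n,J}-2\epsilon\kappa_n$.

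Since $\epsilon$ is arbitrary, the last assertion of the theorem follows. ∎

## D. Proof of Theorem 3 and Corollaries 1 and 3

**Theorem 3.** Theorem 1 gives $R_n=O_P(\kappa_n)$. With Eq.(3) and $M(t)\le E_0W^2$, this proves the three implications.

For the converses, take $v$ from the definition of feeling the large weights. Given the inputs, $\xi_n(v)$ is centered and has fourth moment at most $C\hat\kappa_n^2$. Once $\hat\kappa_n$ is large, its variance is at least $c\hat\kappa_n$. Hölder's inequality then gives $E[\xi_n(v)_+\mid X^n]\ge c\sqrt{\hat\kappa_n}$. By the Paley–Zygmund inequality, $\xi_n(v)\ge c\sqrt{\hat\kappa_n}$ with conditional probability at least $c$.

Theorem 1 with $\hat\kappa_n$ gives $R_n\le-\xi_n(v)_+^2/4+O_P(\log2\hat\kappa_n)+o_P(\hat\kappa_n)$. Thus, for every sequence $l_n\to\infty$,

$$P(R_n\le-cl_n)\ge cP(\hat\kappa_n\ge l_n)-o(1). \tag{15}$$

If $E_0W^2=\infty$, then $\hat\kappa_n\to\infty$ almost surely, so $R_n$ is not $O_P(1)$.

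Now let $l(n)$ be $\log n$ or $\log\log n$. If $R_n=o_P(l(n))$, then Eq.(15) gives $\hat\kappa_n=o_P(l(n))$. It remains to prove that

$$\hat\kappa_n=o_P(l(n))\ \Longrightarrow\ M(n)=o(l(n)). \tag{16}$$

The hypothesis implies $(E_0e^{-W^2/(nl(n))})^n\to1$. Hence $E_0\min(W^2,nl(n))=o(l(n))$, and so $\mu(t):=E_0\min(W^2,t^2)=o(l(t))$. Splitting $\{W>t\}$ dyadically gives

$$M(t)\le\mu(t)+\sum_{i\ge0}2^{1-i}\mu(2^it)=o(l(t)).\qquad∎$$

**Corollary 1.** By the uniform law of large numbers, a model with a larger bias loses by an amount of order $n$. If $M(n)=o(\log n)$, the remaining models satisfy $F_n/\log n\to\lambda$ in probability, and IWSC is consistent.

Otherwise, Eq.(16) gives $P(\hat\kappa_n\ge\epsilon\log n)\ge\epsilon$ along a subsequence, for some $\epsilon>0$. Let $r=N(0,1)$, and compare the single density $r$ with the model $N(w,1)$, $|w|\le1$. For the latter, Theorem 1 gives, on this event,

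$$F_n=\tfrac12\log n-\tfrac12\hat\kappa_nU+o_P(\hat\kappa_n),$$

where $U\sim\chi^2_1$ is independent of the inputs. Since $P(U>2/\epsilon)>0$, the larger model is selected with a probability that does not tend to zero. ∎

**Corollary 3.** The expansion is Theorem 1 with $\theta=1$. By the uniform law of large numbers, a model with a larger bias loses by an amount of order $\beta n=N$. Since $N\to\infty$, this dominates $\log N$. When $\hat\kappa_n$ is used, the expansion is needed only for the realizable candidates. ∎

## E. Proof of Propositions 1 and 2

In this appendix $\|\cdot\|$ is the norm of $L^2[0,1]$, so that $K=\|g\|^2/2$. Write $\tanh(bx)=b\,\Phi(b^2)$, where $\Phi(y)=\sum_{j\ge1}\tau_jy^{j-1}x^{2j-1}$ and every $\tau_j\ne0$. Newton's interpolation formula gives

$$g=\sum_{j=1}^Hc_j\,\Phi[b_1^2,\dots,b_j^2],\qquad c_j=\sum_{i\ge j}a_ip_j(b_i),\qquad p_j(b)=b\prod_{i<j}(b^2-b_i^2).$$

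The $j$th divided difference has lowest term $\tau_jx^{2j-1}$. These functions are therefore linearly independent, and by compactness they are so uniformly in $b$. Hence

$$\|g\|\asymp\max_j|c_j|,\qquad\sup_x(|g|+|g'|)\le C\|g\|. \tag{17}$$

Since $-f=yg-g^2/2$, the directions correspond to the limits $e$ of $g/\|g\|$, and these are uniformly Lipschitz. Put $\lambda^\circ=(H+s^2+s)/(4s+2)$.

**Polynomial directions.** Fix $l\le H$. Take $b_i\in[i\epsilon,(i+\frac12)\epsilon]$ for all $i$, and $|a_i|\le c$ for $i>l$. The map

$$(a_1,\dots,a_l)\mapsto\Big(\sum_ia_i(b_i/\epsilon)^{2j-1}\Big)_{j\le l}$$

is affine, with a uniformly invertible Vandermonde matrix. Put $\varrho=c\epsilon^{2l-1}$, with $c$ small. Every element of $\Pi_l$ of norm at most $\varrho$ is then the Taylor polynomial of an admissible network, with remainder $O(\epsilon^{2l+1})=o(\varrho)$.

So each unit $e\in\Pi_l$ is a direction. The parameters with $\|g\|\le\varrho$ and $g/\|g\|$ in a fixed neighborhood of $e$ have volume at least $c\,\epsilon^{H-l^2}\varrho^l$. Thus $2\lambda(e)\le l+(H-l^2)/(2l-1)$. For $l=s+1$ the right side equals $2\lambda^\circ$.

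**Other directions.** At the cost of a factor $H!$ in volume, order the units successively so that $|p_j(b_j)|=\sigma_j:=\max_{i\ge j}|p_j(b_i)|$. This is a Leja ordering. The $c_j$ are triangular in $a$, so for fixed $b$ the set $\{a:\|g\|\le\varrho\}$ has volume at most $C\prod_j\min(1,\varrho/\sigma_j)$.

Define the nonincreasing sequence

$$\rho_1=\sigma_1,\qquad\rho_2=\sigma_2/\sigma_1^2,\qquad\rho_j=\min\big(\rho_{j-1},\sigma_j^{1/(2j-1)}\big)\quad(j\ge3).$$

If $\rho_j\le y$, then either $|p_i(b_j)|\le y^{2i-1}$ for some $i\le j$, or $|p_2(b_j)|\le\sigma_1^2y$. In both cases $b_j$ is within $4y$ of one of the points $0,\pm b_1,\dots,\pm b_{j-1}$. Hence $\{b:\rho_j\le y_j\text{ for all }j\}$ has volume at most $C\prod_jy_j$.

Discard the set $\{\rho_H\le\varrho^{2H}\}$, whose volume $O(\varrho^{2H})$ is negligible. Split the rest into $O(\log^H(1/\varrho))$ dyadic classes $\rho_j\asymp\varrho^{x_j}$, with $0\le x_1\le\dots\le x_H$. We have $s\ge2$, $\sigma_2=\rho_1^2\rho_2$ and $\sigma_j\ge\rho_j^{2j-1}$. Each class therefore contributes at most $C\varrho^{\Gamma}$ to the volume of $\{\|g\|\le\varrho\}$, where

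$$\Gamma=\sum_{j\le H}x_j+\sum_{j\le s}\{1-(2j-1)x_j\}+2(x_2-x_1)+\{1-(2s+1)x_{s+1}\}_+ .$$

Put $\vartheta=(H-s^2)/(2s+1)$. Then $s+\vartheta=2\lambda^\circ$ and $(1-\vartheta)(2s+1)\ge1$. Applying $y_+\ge\vartheta y+(1-\vartheta)y_+$ to the last term gives

$$\Gamma\ge2\lambda^\circ+\sum_jd_jx_j+2(x_2-x_1)+\Big(\frac1{2s+1}-x_{s+1}\Big)_+ .$$

The partial sums $d_1+\dots+d_j$ equal $j-j^2$ for $j\le s$, and $j-H$ for $j>s$. They vanish at $j=1$ and $j=H$, and they are at most $-1$ in between. Summation by parts gives $\sum_jd_jx_j\ge x_H-x_2$. Therefore

$$\Gamma\ge2\lambda^\circ+\Big(\frac1{2s+1}-x_1\Big)_+ . \tag{18}$$

Together with the previous step, this recovers $\lambda=\lambda^\circ$ and shows that $\lambda(e)=\lambda$ on the unit sphere of $\Pi_{s+1}$.

Now let $e\notin\Pi_{s+1}$. Suppose that $\varrho/2<\|g\|\le\varrho$ and that $g/\|g\|$ is close to $e$. Then the distance from $g$ to $\Pi_{s+1}$ is at least $c\varrho$. By Taylor's formula, it is at most $C\rho_1^{2s+3}$. Hence $x_1\le1/(2s+3)+o(1)$, and Eq.(18) bounds the volume of these parameters by $\varrho^{2\lambda+c}$ for some $c>0$. Summing over dyadic $\varrho$ gives $\lambda(e)>\lambda$. This proves Proposition 1. ∎

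**Proposition 2.** By Eq.(17) and the identity $e(x)-e(1)=-\int_x^1e'$,

$$\sup_{e\in\mathcal V}\Big|\frac1{\sqrt n}\sum_iW_iY_i\,e(X_i)-e(1)\zeta_n\Big|\le C\int_0^1\Big|\frac1{\sqrt n}\sum_iW_iY_i1\{X_i\le x\}\Big|\,dx .$$

The expectation of the integrand is $O(1)$ for each $x<1$, and it is at most $C\sqrt{\kappa_n}$ by Eq.(8). Since $\kappa_n\to\infty$, dominated convergence makes the right side $o_P(\sqrt{\kappa_n})$. Each $\mathcal V_j$ is symmetric under $e\mapsto-e$, so the formula for $Q_{n,j}$ follows.

The normalized odd Legendre polynomials form an orthonormal basis of $\Pi_l$, and the $j$th has squared value $4j-1$ at $x=1$. The maximum of $e(1)^2$ on the unit sphere of $\Pi_l$ is thus $l(2l+1)$. Proposition 1 now gives the value of $\ell_{j^*}$ and the bound on $\ell_J$.

Finally, let $e$ attain $\ell_J$ for $H$ units. For small $c$, the normalization of $e+c\tanh(b\,\cdot)$ is a direction for $H+1$ units. If $\ell_J$ did not increase, stationarity at $c=0$ would give

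$$\tanh b=e(1)\int_0^1e(x)\tanh(bx)\,dx\qquad\text{for all }|b|\le1 .$$

Comparing Taylor coefficients gives $e(1)\int_0^1e(x)x^{2j-1}dx=1$ for every $j$. This is impossible, because the integral tends to zero as $j\to\infty$. ∎

## References

Aoyagi, M., & Watanabe, S. (2005). Resolution of singularities and the generalization error with Bayesian estimation for layered neural network. *IEICE Transactions*, *J88-D-II*, 2112–2124.

Cao, Y.-S., Imori, S., & Ing, C.-K. (2025). High-dimensional importance-weighted information criteria: Theory and optimality. arXiv:2505.06531.

Chen, J. M., & Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.

Cortes, C., Mansour, Y., & Mohri, M. (2010). Learning bounds for importance weighting. *Advances in Neural Information Processing Systems*, *23*.

Dacunha-Castelle, D., & Gassiat, E. (1997). Testing in locally conic models, and application to mixture models. *ESAIM: Probability and Statistics*, *1*, 285–317.

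Iba, Y., & Yano, K. (2023). Posterior covariance information criterion for weighted inference. *Neural Computation*, *35*. arXiv:2106.13694.

Kish, L. (1965). *Survey sampling.* New York: Wiley.

Klass, M. J. (1980). Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Annals of Probability*, *8*, 350–367.

Liu, X., & Shao, Y. (2003). Asymptotics for likelihood ratio tests under loss of identifiability. *Annals of Statistics*, *31*, 807–832.

Lumley, T., & Scott, A. (2015). AIC and BIC for modeling with complex survey data. *Journal of Survey Statistics and Methodology*, *3*, 1–18.

Shimodaira, H. (2000). Improving predictive inference under covariate shift by weighting the log-likelihood function. *Journal of Statistical Planning and Inference*, *90*, 227–244.

Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, *13*, 899–933.

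Watanabe, S. (2009). *Algebraic geometry and statistical learning theory.* Cambridge: Cambridge University Press.

Watanabe, S. (2010). Equations of states in singular statistical estimation. *Neural Networks*, *23*, 20–34.

Watanabe, S. (2018). *Mathematical theory of Bayesian statistics.* Boca Raton: CRC Press.

Yamazaki, K., Kawanabe, M., Watanabe, S., Sugiyama, M., & Müller, K.-R. (2007). Asymptotic Bayesian generalization error when training and test distributions are different. *Proceedings of the 24th International Conference on Machine Learning*, 1079–1086.
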